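\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{problem}[Thm]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[Thm]{Remark}
\newtheorem{alg}[Thm]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Id}{\textnormal{Id}}
\newcommand{\wh}{\widehat}

\begin{document}

\title[The best approximation tuple: a short proof]{The best approximation tuple: a short proof of the Censor--Reem existence, uniqueness and convergence theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Censor and Reem recently extended the Cheney--Goldstein algorithm to a pivot set and finitely many satellite sets, each satellite being a finite intersection of closed and convex sets. We give a short and self-contained proof of their main theorem. It rests on one inequality for averages of projections and on one application of the Bolzano--Weierstrass theorem to pairs of consecutive iterates. The same two tools handle both the outer iteration and the inner Halpern iteration, so no convergence theorem is imported. The proof also needs fewer hypotheses: for instance, only one satellite set has to be strictly convex and disjoint from the pivot set, and no satellite set has to be bounded.
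\end{abstract}

\maketitle

\section{Introduction}\label{sec:Introduction}

\subsection{Background and contributions}
A best approximation pair for two closed and convex sets consists of a point in each set such that the distance between the two points is as small as possible. Cheney and Goldstein \cite{CG} gave conditions under which alternating projections find such a pair. For three or more sets the limit cycles of periodic projections have no comparable variational meaning, as Baillon, Combettes and Cominetti showed \cite{BCC}. Censor and Reem \cite{CR} therefore distinguish one set, the pivot, and minimize over it a weighted sum of squared distances to the other sets, the satellites. Their best approximation tuple (BAT) problem is a case of the hard-constrained feasibility problem of Combettes and Bondon \cite{CB}.

In \cite{CR} each satellite is a finite intersection of sets, and the projection onto it is never computed exactly. It is replaced by an increasingly long run of the Halpern--Lions--Wittmann--Bauschke (HLWB) iteration \cite{Halpern,Lions,Wittmann,Bauschke}, as was done for two sets in \cite{ACJ,CMR}. The main result, \cite[Theorem 3.5]{CR}, asserts the existence and uniqueness of a solution, its description as a fixed point, and the convergence of the algorithm. The only proof of it known to us is the original one, which goes through twelve lemmata and takes the uniform convergence of the inner iteration from \cite{CMR}.

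The proof given here has the following outline. The exact iteration map brings every point other than the solution $x^*$ strictly closer to $x^*$. Take a cluster point $z'$ of the iterates which is \emph{farthest} from $x^*$. The iterates which immediately precede those approaching $z'$ have a cluster point $z$, and the exact map sends $z$ to $z'$. But $z'$ is not closer to $x^*$ than $z$ is, so $z=z'=x^*$. The same argument, with the distance to a satellite in place of the distance to $x^*$, is the main step in the convergence of the inner iteration.

The individual ingredients have precedents. Passing from a farthest point of an invariant set to its preimage is the argument of Aharoni, Censor and Jiang \cite[Lemma 6 and Section 4]{ACJ}, who attribute that lemma to Bauschke and Borwein \cite[Lemma 2.2]{BB}. This is the closest earlier work, and the idea is akin to LaSalle's invariance principle. Lemma \ref{lem:pair} below is a version of it which requires neither a map nor an invariant set. The use of nonexpansivity to improve pointwise convergence of the inner iteration is also in \cite[Lemma 8]{ACJ}. Another treatment of iterations with vanishing errors appears in \cite[Section 5]{CZZ}. Further credits accompany the lemmata. Our contribution is to arrange these ideas into a short complete proof, with the weaker hypotheses that result.

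\subsection{Paper layout}
Section \ref{sec:Preliminaries} fixes notation and lists the textbook facts that we use. Section \ref{sec:BAT} states the problem, the algorithm and the theorem, and compares the latter with \cite{CR}. Section \ref{sec:Auxiliary} contains four lemmata, and Section \ref{sec:Analysis} deduces the theorem from them.

\section{Preliminaries}\label{sec:Preliminaries}
Throughout, $X$ is a real Hilbert space, $\Id$ is its identity operator, and $B[x,r]$ is the closed ball with center $x$ and radius $r$. A map is nonexpansive if it is $1$-Lipschitz. A set is strictly convex if the open segment between any two distinct points of it lies in its interior. A positive weight vector is a finite list of positive numbers whose sum is $1$. A steering sequence is a sequence $(\tau_t)_{t=0}^\infty$ in $(0,1)$ with $\tau_t\to0$ and $\sum_t\tau_t=\infty$.

Let $C\subseteq X$ be nonempty, closed and convex. We use the following standard facts (see, e.g., \cite{BC}). The distance function $d(\cdot,C)$ is convex and continuous. If $C$ is bounded, then it is weakly compact. Every $x\in X$ has a unique nearest point $P_C(x)$ in $C$, and a point $p\in C$ equals $P_C(x)$ if and only if
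\begin{equation}\label{eq:Kolmogorov}
\langle x-p,y-p\rangle\leq0,\quad\forall y\in C.
\end{equation}

\section{The best approximation tuple problem}\label{sec:BAT}

\subsection{Problem formulation}
Let $m\in\N$. For $i\in\{1,\ldots,m\}$, the $i$-th satellite set is $\Omega_i:=\cap_{j=1}^{m_i}\Omega_{i,j}\neq\emptyset$, where the sets $\Omega_{i,j}\subseteq X$ are closed and convex. The pivot set $\Omega_{m+1}\subseteq X$ is nonempty, closed and convex. We write $P_i:=P_{\Omega_i}$ for $i\in\{1,\ldots,m+1\}$ and $P_{i,j}:=P_{\Omega_{i,j}}$, and we fix a positive weight vector $(\beta_i)_{i=1}^m$.

\begin{problem}[{\cite[Problem 3.1]{CR}}]\label{prob:BAT}
Minimize over $\Omega_{m+1}$ the function
\[
\Phi(x):=\frac12\sum_{i=1}^m\beta_i\,d(x,\Omega_i)^2 .
\]
\end{problem}

A solution $x^*$ yields the BAT $(P_1(x^*),\ldots,P_m(x^*),x^*)$. For $\lambda\in(0,1]$ and $\gamma\in(0,2)$, define $G_{\lambda,\gamma}:X\to X$ by
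\begin{equation}\label{eq:G}
G_{\lambda,\gamma}(x):=(1-\lambda)x+\lambda P_{m+1}\Big((1-\gamma)x+\gamma\sum_{i=1}^m\beta_iP_i(x)\Big).
\end{equation}

\subsection{The algorithm}

\begin{alg}[{\cite[Algorithm 3.3]{CR}}]\label{alg:BAT}
\mbox{}
\begin{enumerate}
\item \textbf{Input:} Sequences $(\lambda_k)_{k=0}^\infty$ and $(\gamma_k)_{k=0}^\infty$ in $(0,1]$ and, for each $i\in\{1,\ldots,m\}$, a steering sequence $(\tau_{i,t})_{t=0}^\infty$ and a positive weight vector $(w_{i,j})_{j=1}^{m_i}$.
\item \textbf{Initialization:} A point $x^0\in X$.
\item \textbf{Iterative step:} For $x\in X$, let $\wh P_{i,k}(x):=y^{k+1}$, where
\begin{equation}\label{eq:inner}
y^0:=x,\qquad y^{t+1}:=\tau_{i,t}\,x+(1-\tau_{i,t})\sum_{j=1}^{m_i}w_{i,j}P_{i,j}(y^t),\quad t\geq0.
\end{equation}
Given $x^k$, put
\begin{equation}\label{eq:outer}
x^{k+1}:=(1-\lambda_k)x^k+\lambda_kP_{m+1}\Big((1-\gamma_k)x^k+\gamma_k\sum_{i=1}^m\beta_i\wh P_{i,k}(x^k)\Big).
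\end{equation}
\end{enumerate}
\end{alg}

\begin{remark}
In \cite[(3.3)]{CR} the operator $\wh P_{i,k}$ is abbreviated as a product of $k+1$ factors. The recursion \eqref{eq:inner} spells out the HLWB operator for which this product stands, namely that of \cite[Definition 19 and the first equality in (5.13)]{CMR}, in which the anchor $x$ is the same in all the factors. Remark \ref{rem:anchor} shows that the product has to be read in this way.
\end{remark}

\subsection{The main existence, uniqueness and convergence theorem}

\begin{Thm}\label{thm:Main}
Suppose that at least one of the sets $\Omega_1,\ldots,\Omega_{m+1}$ is bounded.
\begin{enumerate}[(i)]
\item Problem \ref{prob:BAT} has a solution.
\item Suppose also that, for some $s\in\{1,\ldots,m\}$, the set $\Omega_s$ is strictly convex and disjoint from $\Omega_{m+1}$. Then the solution $x^*$ is unique, and it is the only fixed point of $G_{\lambda,\gamma}$ in $X$ for every $\lambda\in(0,1]$ and $\gamma\in(0,2)$.
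\item In addition to the hypothesis of \textnormal{(ii)}, suppose that $X$ is finite-dimensional, $\Omega_{m+1}$ is bounded, $\liminf_k\lambda_k>0$ and $\liminf_k\gamma_k>0$. If $x^0\in\Omega_{m+1}$, then the sequence $(x^k)_{k=0}^\infty$ generated by Algorithm \ref{alg:BAT} lies in $\Omega_{m+1}$ and converges to $x^*$.
\end{enumerate}
\end{Thm}

\subsection{A short comparison with Censor and Reem \cite{CR}}
Theorem \ref{thm:Main} contains \cite[Theorem 3.5]{CR}. Parts (i) and (ii) are the same as there. For part (iii), \cite{CR} assumes in addition that every satellite is strictly convex and disjoint from the pivot, that every $\Omega_{i,j}$ is bounded, that $(\lambda_k)$ and $(\gamma_k)$ converge, and that $\sum_t|\tau_{i,t+1}-\tau_{i,t}|<\infty$.

The proofs differ in three places. First, the geometric study of equality in the nonexpansivity of a projection \cite[Lemmata 4.1, 4.3 and 4.4]{CR} gives way to the fact that a nonzero linear functional has at most one maximizer on a strictly convex set. Second, no uniform convergence is needed \cite[Lemmata 4.8, 4.9 and 5.2]{CR}, and the pointwise convergence which we do need is proved directly. Third, \cite{CR} finds a subsequence converging to $x^*$ by a nested argument by contradiction \cite[Lemma 5.4]{CR}, and then traps the iterates in small balls by induction. Lemma \ref{lem:pair} replaces both of these stages.

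\section{Preparatory results}\label{sec:Auxiliary}

The first lemma is the usual inequality for a relaxed average of projections; see \cite[Chapter 4]{BC}.

\begin{Lem}\label{lem:average}
Let $C_1,\ldots,C_n\subseteq X$ be nonempty, closed and convex, let $(\alpha_j)_{j=1}^n$ be a positive weight vector, and let $\gamma\in(0,2)$. Then $U:=(1-\gamma)\Id+\gamma\sum_j\alpha_jP_{C_j}$ is nonexpansive; in particular, so is each $P_{C_j}$. Moreover, $\|U(x)-U(y)\|<\|x-y\|$ whenever $x-P_{C_j}(x)\neq y-P_{C_j}(y)$ for some $j$.
\end{Lem}

\begin{proof}
Put $u:=x-y$ and $e_j:=(x-P_{C_j}(x))-(y-P_{C_j}(y))$. Adding \eqref{eq:Kolmogorov} for $x$ and for $y$ gives $\langle e_j,P_{C_j}(x)-P_{C_j}(y)\rangle\geq0$, that is, $\langle e_j,u\rangle\geq\|e_j\|^2$. By the convexity of $\|\cdot\|^2$,
\[
\|U(x)-U(y)\|^2\leq\sum_j\alpha_j\|u-\gamma e_j\|^2\leq\|u\|^2-\gamma(2-\gamma)\sum_j\alpha_j\|e_j\|^2.\qedhere
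\]
\end{proof}

The fixed point assertion of the next lemma goes back to \cite[Theorem 2]{CG} and \cite[Proposition 3]{CB}; we obtain it by distance majorization (compare \cite{CZL}). The strict inequality is a variant of \cite[Lemma 2]{GPR} and \cite[Lemma 4.7]{CR}.

\begin{Lem}\label{lem:attract}
Let $x^*$ solve Problem \ref{prob:BAT}, and let $\lambda\in(0,1]$ and $\gamma\in(0,2)$. Then $G_{\lambda,\gamma}(x^*)=x^*$. If some satellite $\Omega_s$ is strictly convex and disjoint from $\Omega_{m+1}$, then
\begin{equation}\label{eq:attract}
\|G_{\lambda,\gamma}(x)-x^*\|<\|x-x^*\|,\quad\forall x\in X\setminus\{x^*\}.
\end{equation}
\end{Lem}

\begin{proof}
Put $c:=\sum_i\beta_iP_i(x^*)$ and $U:=(1-\gamma)\Id+\gamma\sum_i\beta_iP_i$. The function $y\mapsto\frac12\sum_i\beta_i\|y-P_i(x^*)\|^2$ majorizes $\Phi$ and agrees with it at $x^*$, so $x^*$ minimizes it over $\Omega_{m+1}$. It differs from $\frac12\|y-c\|^2$ by a constant, hence $x^*=P_{m+1}(c)$. Since $U(x^*)-x^*=\gamma(c-x^*)$, the characterization \eqref{eq:Kolmogorov} gives $x^*=P_{m+1}(U(x^*))$. Thus $G_{\lambda,\gamma}(x^*)=x^*$, and
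\[
\|G_{\lambda,\gamma}(x)-x^*\|\leq(1-\lambda)\|x-x^*\|+\lambda\|U(x)-U(x^*)\|,\quad\forall x\in X.
\]
By Lemma \ref{lem:average}, it remains to show that $x-P_s(x)=x^*-P_s(x^*)=:v$ implies $x=x^*$. Here $v\neq0$ because $x^*\notin\Omega_s$. By \eqref{eq:Kolmogorov}, both $P_s(x)$ and $P_s(x^*)$ maximize $\langle v,\cdot\rangle$ over $\Omega_s$. So does their midpoint, which therefore is not an interior point of $\Omega_s$. Strict convexity forces $P_s(x)=P_s(x^*)$, and adding $v$ gives $x=x^*$.
\end{proof}

\begin{Lem}\label{lem:pair}
Let $X$ be finite-dimensional, let $(z^k)_{k=0}^\infty$ be a bounded sequence in $X$, and let $V:X\to\R$ be continuous. Then there are an infinite set $K\subseteq\N$ and points $z,z'\in X$ such that $z^k\to z$ and $z^{k+1}\to z'$ along $K$, and
\[
V(z)\leq V(z')=\limsup_{k\to\infty}V(z^k).
\]
\end{Lem}

\begin{proof}
Choose $K$ along which $V(z^{k+1})$ tends to the upper limit, and thin it out so that $(z^k,z^{k+1})$ converges. The inequality holds because $V(z)$ is a subsequential limit of $(V(z^k))_{k=0}^\infty$.
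\end{proof}

The last lemma is a finite-dimensional case of the HLWB theorem. It is known that our two conditions on the steering sequence suffice here; see \cite{Suzuki} and \cite[Theorem 3.3]{BGBS}. The scalar recursion which ends the proof is standard \cite{Xu}.

\begin{Lem}\label{lem:inner}
Let $X$ be finite-dimensional and let $i\in\{1,\ldots,m\}$. Then each $\wh P_{i,k}$ is nonexpansive, and $\lim_{k\to\infty}\wh P_{i,k}(x)=P_i(x)$ for every $x\in X$.
\end{Lem}

\begin{proof}
Write $\tau_t:=\tau_{i,t}$ and $S:=\sum_jw_{i,j}P_{i,j}$. The map $S$ is nonexpansive and fixes every point of $\Omega_i$. By induction in \eqref{eq:inner}, the same is true of each $\wh P_{i,k}$. Fix $x\in X$, put $p:=P_i(x)$, and let $(y^t)$ be given by \eqref{eq:inner}. This sequence is bounded, since $\|y^t-p\|\leq\|x-p\|$.

Apply Lemma \ref{lem:pair} to $(y^t)$ with $V:=d(\cdot,\Omega_i)$. As $\tau_t\to0$, we have $z'=S(z)$. If $z\notin\Omega_i$, then some $P_{i,j}$ moves $z$, while none of them moves $P_i(z)$. Lemma \ref{lem:average} with $\gamma=1$ then gives
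\[
V(z')\leq\|S(z)-S(P_i(z))\|<\|z-P_i(z)\|=V(z),
\]
which is impossible. Hence $z'=z\in\Omega_i$, and so $d(y^t,\Omega_i)\to0$.

Now put $a_t:=\|y^t-p\|^2$. By \eqref{eq:Kolmogorov}, every $y\in X$ satisfies
\[
\langle x-p,y-p\rangle\leq\langle x-p,y-P_i(y)\rangle\leq\|x-p\|\,d(y,\Omega_i).
\]
Applying $\|u+v\|^2\leq\|u\|^2+2\langle v,u+v\rangle$ to $u:=(1-\tau_t)(S(y^t)-p)$ and $v:=\tau_t(x-p)$, whose sum is $y^{t+1}-p$, we obtain
\[
a_{t+1}\leq(1-\tau_t)a_t+2\tau_t\|x-p\|\,d(y^{t+1},\Omega_i).
\]
Thus, given $\varepsilon>0$, we have $a_{t+1}-\varepsilon\leq(1-\tau_t)(a_t-\varepsilon)$ for all $t$ from some $N$ on. Since $\sum_t\tau_t=\infty$, we have $\prod_{t\geq N}(1-\tau_t)=0$, whence $\limsup_ta_t\leq\varepsilon$. Therefore $y^t\to p$.
\end{proof}

\section{Existence, uniqueness and convergence analysis}\label{sec:Analysis}

\begin{proof}[Proof of Theorem \ref{thm:Main}]
(i) The sets $\{x\in\Omega_{m+1}\,|\,\Phi(x)\leq\inf_{\Omega_{m+1}}\Phi+1/n\}$, $n\in\N$, are nonempty, closed, convex and nested. They are bounded, because they lie in $\Omega_{m+1}$ and within a bounded distance of each satellite. By weak compactness they have a common point, which is a solution.

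(ii) Let $x^*$ be a solution. By Lemma \ref{lem:attract}, every solution is a fixed point of $G_{\lambda,\gamma}$, and by \eqref{eq:attract} this map has no fixed point other than $x^*$.

(iii) By induction, \eqref{eq:outer} expresses $x^{k+1}$ as a convex combination of two points of $\Omega_{m+1}$. So $(x^k)$ lies in $\Omega_{m+1}$ and is bounded. Apply Lemma \ref{lem:pair} to it with $V:=\|\cdot-x^*\|$, and thin out $K$ so that $\lambda_k\to\lambda\in(0,1]$ and $\gamma_k\to\gamma\in(0,1]$ along $K$. By Lemma \ref{lem:inner}, for each $i\in\{1,\ldots,m\}$,
\begin{equation}\label{eq:limit}
\|\wh P_{i,k}(x^k)-P_i(z)\|\leq\|x^k-z\|+\|\wh P_{i,k}(z)-P_i(z)\|\to0\quad\text{along }K.
\end{equation}
Passing to the limit in \eqref{eq:outer} gives $z'=G_{\lambda,\gamma}(z)$. Since $\|z-x^*\|\leq\|z'-x^*\|$, the inequality \eqref{eq:attract} forces $z=x^*$. Hence $z'=x^*$, and $\limsup_k\|x^k-x^*\|=\|z'-x^*\|=0$.
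\end{proof}

The two closing remarks are not needed for the proof.

\begin{remark}
The operators $\wh P_{i,k}$ enter the proof of the theorem only through the limit in \eqref{eq:limit}. They may therefore be replaced by any operators which converge to $P_i$ uniformly on $\Omega_{m+1}$. This recovers the extension in \cite[Remark 5.5]{CR}.
\end{remark}

\begin{remark}\label{rem:anchor}
The product in \cite[(3.3)]{CR} might also be read as $W_k:=M_k\circ\cdots\circ M_0$, where $M_t:=\tau_{i,t}\Id+(1-\tau_{i,t})\sum_jw_{i,j}P_{i,j}$. The last expression in \cite[(5.13)]{CMR} has this form. However, $W_k$ differs from $\wh P_{i,k}$ in general, and the convergence assertion is false for it, even under all the hypotheses of \cite{CR}.

Indeed, take $X:=\R^2$, $m:=1$, $\lambda_k:=\gamma_k:=1$, and
\[
\Omega_{1,1}:=B[(0,0),2]\subseteq\Omega_{1,2}:=B[(1,0),3],\qquad\Omega_2:=[-1,1]\times\{3\}.
\]
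Then $x^*=(0,3)$. Since $x^*\notin\Omega_{1,2}$, the point $u:=M_0(x^*)$ has a positive first coordinate. A projection onto a disc moves each point toward the center, so every $M_t$ maps the triangle $\Delta$ with vertices $(0,0)$, $(1,0)$ and $u$ into itself. Also, $W_k$ is nonexpansive and fixes $(0,2)$. Hence all the points $W_k(x^*)$ lie in $\Delta\cap B[(0,2),1]$, a compact subset of the open right half-plane. Consequently there is $\delta>0$ with $\|P_2(W_k(x^*))-x^*\|\geq\delta$ for all $k$. If $x^{k+1}=P_2(W_k(x^k))$, then nonexpansivity gives $\|x^k-x^*\|+\|x^{k+1}-x^*\|\geq\delta$ for all $k$, so $(x^k)$ does not converge to $x^*$.
\end{remark}

\end{document}
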